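# Self-Normalized Inference in Every Norm from a Single Stochastic Gradient Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random scaling turns one stochastic gradient path into a confidence ellipsoid by inverting a matrix of centered partial sums. Its calibration depends on the dimension and requires a nonsingular covariance. We instead measure the estimation error and the centered path in an arbitrary norm. The resulting Brownian ratio is not pivotal, but we prove that dimension one is least favorable: in every separable Banach space and for every covariance, the scalar critical value is valid at all significance levels up to 1%. At the 5% level we prove that 65 is universally valid, against the scalar value 45.5. The main tool is a sharp extension of the Cameron–Martin formula to arbitrary norms. For Riemannian stochastic gradients, this gives simultaneous intervals for exponentially many functionals from one path, without a rank condition, covariance estimation or resampling.

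## 1 Introduction

A parameter on a manifold is usually reported through many features at once, such as all loadings of a principal subspace or all entries of a mean covariance matrix. The target is then

$$h(x_\star)\in E,\qquad x_\star\in\arg\min_{x\in\mathcal M}F(x),$$

where $\mathcal M$ is a Riemannian manifold and the norm $|\cdot|$ of $E$ describes the accuracy of interest. The maximum norm, for example, corresponds to simultaneous intervals. Averaged stochastic gradients estimate such targets in one pass (Polyak and Juditsky, 1992; Bonnabel, 2013; Tripuraneni et al., 2018).

Self-normalization supplies a confidence region from the same pass. It was developed for time series (Kiefer et al., 2000; Shao, 2010), brought to stochastic gradients as random scaling (Lee et al., 2022), and extended to manifolds by Chang, Hu and Liu (2026). The unknown covariance cancels because a matrix normalizer is inverted. This requires full rank and yields only ellipsoids. The 95% critical values tabulated by Chang et al. rise from about 46 in dimension 1 to 2917 in dimension 19. Their intervals for loadings are marginal, and they leave unknown rank and increasing dimension open.

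Without matrix inversion, the covariance no longer cancels. Dette et al. (2020, Remark 2.1) meet this loss of pivotality for functional time series. Blanchet et al. (2026) use norm statistics for stochastic gradients and calibrate them with auxiliary trajectories. Other approaches use resampling (Arlot et al., 2010; Chernozhukov et al., 2013; Fang et al., 2018).

We show that cancellation can be replaced by an inequality. Let $W$ be a nonzero Brownian motion in any separable Banach space, with bridge $B$, and let $W_1,B_1$ be their standard scalar versions. For every $c\ge100$,

$$\mathbb P\Big\{|W(1)|^2>c\int_0^1|B(r)|^2dr\Big\}\le\mathbb P\Big\{W_1(1)^2>c\int_0^1B_1(r)^2dr\Big\}.\tag{1}$$

This covers all significance levels up to 1%, and equality holds for rank-one covariance.

The idea that rank one is the worst case goes back to the conservative $F$ test of Geisser and Greenhouse (1958). Székely and Bakirov (2003) proved it for tails of Gaussian quadratic forms with known mean. Both works use eigenvalue expansions, which a general norm does not have. For general norms, the closest results we know are the S-inequality and the small ball estimates of Latała and Oleszkiewicz (1999, 2005). These do not control the integral in (1) with the exact constant that the comparison needs. We obtain that constant from an entropy representation (Föllmer, 1985; Boué and Dupuis, 1998; Lehec, 2013), convex duality and the Markov property of the bridge. A larger effective rank can increase the tail of the numerator at moderate values, but we show that it improves the denominator by more.

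Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. The appendices contain technical lemmas and proofs.

## 2 Methodology

We write $\|\cdot\|$ for Riemannian and Euclidean norms, $|\cdot|$ for the norm of $E$, and $\mathsf P_x$ for parallel transport from $x$ to $x_\star$.

### 2.1 Recursion and averaging

Let $Z_1,Z_2,\dots$ be i.i.d. and independent of $x_0$, and suppose $\mathbb E\,G(x,Z)=\operatorname{grad}F(x)$. For a retraction $\mathcal R$, run

$$x_{k+1}=\mathcal R_{x_k}\{-\eta_{k+1}G(x_k,Z_{k+1})\},\qquad\eta_k=\eta_0k^{-\beta},\quad\tfrac12<\beta<1.$$

Choose a burn-in $b\to\infty$ with $b/n\to0$, and put $N=n-b$. Define

$$h_j=h(x_{b+j-1}),\qquad S_l=\sum_{j\le l}h_j,\qquad\widehat h_n=S_N/N.$$

### 2.2 Centered path and confidence ball

Choose any $K=K_n\to\infty$ with $K\le N$, and let $l_i=\lfloor iN/K\rfloor$. Set

$$\widehat V_n=\frac1{NK}\sum_{i=1}^K\Big|S_{l_i}-\frac{l_i}NS_N\Big|^2,\qquad\mathcal C_n=\{y\in E:N|\widehat h_n-y|^2\le c\,\widehat V_n\}.\tag{2}$$

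For $E=\mathbb R$ and $K=N$, this is the random scaling interval. Write

$$\mathcal T_1=W_1(1)^2\Big/\int_0^1B_1(r)^2dr,\qquad p(c)=\mathbb P(\mathcal T_1>c),$$

and define $c_\alpha$ by $p(c_\alpha)=\alpha$. Then $c_{0.05}\approx45.5$ (Abadir and Paruolo, 1997), and Lemma A.3 shows that $c_{0.01}>100$. For every norm we use

$$c=c_\alpha\ \text{ if }\alpha\le0.01,\qquad c=65\ \text{ if }\alpha=0.05.\tag{3}$$

### 2.3 Computation in one pass

The procedure keeps the running sum and saves it at the times $l_1,\dots,l_K$. It then evaluates $K$ norms. It stores $O(K\dim E)$ numbers, and $K$ may grow arbitrarily slowly.

## 3 Theoretical Results

### 3.1 Assumptions

These assumptions are used only in Theorem 3.9. The manifold, the data law, $h$ and $E$ may all depend on $n$. The constants $\eta_0,\beta$, the positive constants $r_0,\mu,\Lambda$, and $\nu\in(0,1]$ do not. Let $U$ be a normal ball of radius $r_0$ about $x_\star$. On $U$, put $\Delta(x)=\operatorname{Log}_{x_\star}x$, and let $J_x$ be the differential of $\Delta$ at $x$.

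**Assumption 3.1 (Geometry and localization).** Whenever $x$ and $\mathcal R_x(w)$ lie in $U$,

$$\|\Delta(\mathcal R_xw)-\Delta(x)-J_xw\|\le\Lambda\|w\|^2,\qquad\|J_x-\mathsf P_x\|_{\rm op}\le\Lambda\|\Delta(x)\|.$$

Moreover, $\mathbb P\{x_k\in U\text{ for all }\lfloor b/2\rfloor\le k\le n\}\to1$.

**Assumption 3.2 (Mean field).** There is a self-adjoint $H$ with spectrum in $[\mu,\Lambda]$ such that $\|\mathsf P_x\operatorname{grad}F(x)-H\Delta(x)\|\le\Lambda\|\Delta(x)\|^2$ on $U$. Also $\Lambda r_0\le\mu/2$.

**Assumption 3.3 (Noise).** Put $\xi=G(x_\star,Z)$. For some $v=v_n\ge1$ and all $x\in U$,

$$\mathbb E\|\xi\|^2\le v,\qquad\mathbb E\|\mathsf P_xG(x,Z)-\xi\|^2\le\Lambda v\|\Delta(x)\|^{2\nu}.$$

**Assumption 3.4 (Target and norm).** The space $E$ is finite-dimensional. There is a linear map $A$ with $|Aw|\le\Lambda\|w\|$ and $|h(x)-h(x_\star)-A\Delta(x)|\le\Lambda\|\Delta(x)\|^2$ on $U$. For some $\rho=\rho_n\ge1$ and every $\tau>0$, the norm is uniformly within $\tau$ of a $C^3$ function whose $j$th derivative has norm at most $\Lambda(\rho/\tau)^{j-1}$, for $j=1,2,3$.

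Put $\zeta=-AH^{-1}\xi$. Let $X$ be centered Gaussian with the covariance of $\zeta$, and let $m=\mathbb E|X|^2$.

**Assumption 3.5 (Growth).** We have $m>0$, $\rho^4=o(n)$, and

$$\frac vm\big\{n^{\beta-1}+vn^{1-2\beta}+(vn^{-\beta})^\nu\big\}\to0,\qquad\frac\rho m\,\mathbb E\Big[|\zeta|^2\min\Big\{1,\frac{\rho|\zeta|}{\sqrt{nm}}\Big\}\Big]\to0.$$

A Euclidean norm has $\rho=1$, using $(|y|^2+\tau^2)^{1/2}$. The maximum norm on $\mathbb R^q$ has $\rho=\log(3q)$, using $(\tau/\rho)\log\sum_i2\cosh(\rho y_i/\tau)$. Every norm on $\mathbb R^q$ admits $\rho=q$, by Gaussian convolution in John's position. In a model that does not depend on $n$, Assumption 3.5 asks only that $\zeta$ is not almost surely zero.

### 3.2 Brownian comparison

In this subsection $E$ is any separable Banach space and $X$ is any nonzero centered Gaussian vector in $E$. Let $W$ be the Brownian motion with $W(1)\sim X$, and let $B(r)=W(r)-rW(1)$. Define

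$$m=\mathbb E|X|^2,\qquad\sigma^2=\sup_{f\in E^*,\ |f|_*\le1}\mathbb Ef(X)^2,\qquad\kappa=m/\sigma^2\ge1.$$

We call $\kappa$ the effective rank. The scalar bridge satisfies the classical identity (Cameron and Martin, 1944; Anderson and Darling, 1952)

$$L(y):=\mathbb E\exp\Big(-\frac y2\int_0^1B_1^2\Big)=\Big(\frac{\sqrt y}{\sinh\sqrt y}\Big)^{1/2}=\prod_{i\ge1}\Big(1+\frac y{\pi^2i^2}\Big)^{-1/2}.\tag{4}$$

**Theorem 3.6 (Cameron–Martin inequality).** For every $\lambda>0$,

$$\mathbb E\exp\Big(-\frac\lambda2\int_0^1|B(r)|^2dr\Big)\le L(\lambda\sigma^2)^\kappa.$$

Equality holds for a standard Gaussian vector in Euclidean space of any dimension. Thus, in Laplace transform, the bridge in any norm is at least as large as a Euclidean bridge of dimension $\kappa$ and scale $\sigma$.

**Theorem 3.7 (Dimension one is least favorable).** Let $\mathcal T_X=|W(1)|^2/\int_0^1|B(r)|^2dr$. Then:

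(a) $\mathbb P(\mathcal T_X>c)\le p(c)$ for every $c\ge100$. Consequently,

$$\max_{E,\,X}\ \mathbb P(\mathcal T_X>c_\alpha)=\alpha\qquad\text{for all }0<\alpha\le0.01.$$

(b) $\mathbb P(\mathcal T_X>64)<0.047$.

(c) $\mathbb E(\mathcal T_X-t)_+\le\mathbb E(\mathcal T_1-t)_+$ for all $t\ge0$. That is, $\mathcal T_X$ is smaller than $\mathcal T_1$ in increasing convex order.

Some threshold in (a) is necessary. For a standard Gaussian vector in $\mathbb R^d$ with the Euclidean norm, $\mathcal T_X\to6$ in probability as $d\to\infty$. Hence the inequality fails for $0<c<6$.

### 3.3 Self-normalized inference

Chang et al. (2026) observed that random scaling needs only joint convergence of the endpoint and of the path in $L^2$. The same convergence suffices here.

**Corollary 3.8.** Let $h_1,\dots,h_N$ be random elements of a fixed separable Banach space $E$, with any dependence, and let $\theta\in E$. Put $\mathbb D_N(r)=N^{-1/2}\sum_{j\le Nr}(h_j-\theta)$. Suppose $(\mathbb D_N,\mathbb D_N(1))$ converges in law in $L^2([0,1];E)\times E$ to $(W,W(1))$, where $W$ is a nonzero Brownian motion. Then the ball (2)–(3) with $K=N$ satisfies $\liminf\mathbb P(\theta\in\mathcal C_n)\ge1-\alpha$.

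With $E=C[0,1]$, this gives a uniform band for the mean of a functional time series, with no bandwidth or dimension reduction. Since Theorem 3.7 is uniform in $E$ and $X$, it also applies when the model changes with $n$ and no limit law exists.

**Theorem 3.9 (Riemannian inference in growing dimension).** Under Assumptions 3.1–3.5, the ball (2)–(3) satisfies

$$\liminf_{n\to\infty}\mathbb P\{h(x_\star)\in\mathcal C_n\}\ge1-\alpha,$$

and its radius is $O_p(\sqrt{m/n})$.

The dimension of $\mathcal M$ and the rank of the noise do not appear in the hypotheses. Mean square stability is derived from localization in Lemma A.4.

For $q$ functionals with bounded asymptotic variances, the maximum norm has $m=O(\log q)$. The simultaneous intervals therefore have half-width $O_p(\sqrt{\log q/n})$, which is the order of the largest error among $q$ independent estimates. A Bonferroni correction of scalar random scaling instead multiplies each normalizer by $\sqrt{c_{\alpha/q}}\sim2\log q$, by Lemma A.3.

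### 3.4 Geometric models

In a fixed model with a $C^2$ retraction and a $C^2$ target, the geometric bounds follow from Taylor's theorem, and localization follows from almost sure convergence to $x_\star$. Under Assumptions 3.2 and 3.3, Theorem 3.9 then allows every norm, provided $\zeta$ is not almost surely zero. Examples are operator-norm and entrywise balls for an affine-invariant mean of positive definite matrices.

For the exponential retraction, the Jacobi equation gives constants in Assumption 3.1 that depend only on bounds for the curvature tensor, its covariant derivative and the injectivity radius. These bounds are uniform over Grassmann manifolds.

Consider a leading eigenspace of $\Gamma=\mathbb EZZ^{\mathsf T}$, where $Z\in\mathbb R^q$. For an orthonormal frame $V$, use $G([V],Z)=-(\mathrm I-VV^{\mathsf T})ZZ^{\mathsf T}V$. Take $h([V])=\operatorname{diag}(VV^{\mathsf T})$ with the maximum norm. For one component, this is the vector of all squared loadings.

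A point $x$ near $x_\star$ is obtained from it by a rotation $O=e^M$, with $M$ skew-symmetric, $\|M\|_F=\sqrt2\|\Delta(x)\|$ and $\mathsf P_xG(x,Z)=G(x_\star,O^{\mathsf T}Z)$. Suppose $\|\Gamma\|_{\rm op}$ is bounded and the eigengap is bounded below. Expanding $e^M$ then verifies Assumptions 3.2–3.4 for small $r_0$, with $\nu=1$ and $v=\max(1,\mathbb E\|Z\|^4)$.

If also $\|Z\|$ is bounded and $m$ is bounded below, Assumption 3.5 reduces to $\log q=o(n^{1/4})$. Under localization, (2) then covers all $q$ squared loadings simultaneously. This includes zero loadings and loadings selected after ranking.

## 4 Discussion

A self-normalized ratio need not be pivotal to have a universal critical value. At significance levels up to 1%, the scalar table gives the exact worst case over all norms, dimensions and covariances.

We have not proved that 45.5 is universally valid at the 5% level, although we conjecture that it is. The value 65 lengthens the radius by less than 20%. The balls can also be conservative when the effective rank is large. In the Brownian model their root mean square radius is $\sqrt{c/6}$ times the root mean square error, which is about 3.3 for $c=65$. Finally, Theorem 3.9 is asymptotic and assumes localization. It does not address the finite-sample undercoverage reported by Chang et al. (2026), and we report no simulations.

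# Supplementary Materials

## A Technical Lemmas

### A.1 Upper tails of a Gaussian seminorm

Let $g$ be standard normal and let $\mathbf g$ be standard Gaussian in $\mathbb R^d$. Write $\bar F_j$ and $f_j$ for the tail and density of $\chi_j^2$. In this subsection $|\cdot|$ is a seminorm on $\mathbb R^d$ with $\max_{\|x\|=1}|x|=1$. Put

$$\kappa=\mathbb E|\mathbf g|^2,\qquad\epsilon=1-1/\kappa,\qquad R=|\mathbf g|^2/\kappa.$$

Choose a unit vector $e$ with $|e|=1$. A subgradient of the seminorm at $e$ has length at most one and inner product one with $e$, so it equals $e$. Hence $|x|\ge|\langle e,x\rangle|$ for all $x$, and

$$\mathbb ER=1,\qquad R\ge(1-\epsilon)g^2\quad\text{with }g=\langle e,\mathbf g\rangle.\tag{A.1}$$

We use the S-inequality (Latała and Oleszkiewicz, 1999). Let $\mathcal K\subset\mathbb R^d$ be closed, convex and symmetric, with $\mathbb P(\mathbf g\in\mathcal K)=\mathbb P(g^2\le u)$. Then $\mathbb P(\mathbf g\in t\mathcal K)\ge\mathbb P(g^2\le t^2u)$ for $t\ge1$, and the reverse inequality holds for $0\le t\le1$.

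For $x>0$, define $u=u(x)$ by $\mathbb P(R>x)=\bar F_1(u)$. The S-inequality gives

$$\mathbb P(R>y)\ge\bar F_1(uy/x)\quad(y\le x),\qquad\mathbb P(R>y)\le\bar F_1(uy/x)\quad(y\ge x).\tag{A.2}$$

With $a(u)=\int_0^1\bar F_1(\theta u)\,d\theta$, integration gives

$$\mathbb E\min(R,x)\ge xa(u),\qquad\mathbb E\min(g^2,x)=xa(x).\tag{A.3}$$

The first lemma is the crossing argument behind Szarek's moment comparison, recorded in the same paper.

**Lemma A.1 (Convex order).** $\mathbb E(R-x)_+\le\mathbb E(g^2-x)_+$ for all $x\ge0$.

*Proof.* The case $x=0$ is an equality. If $u\ge x$, integrate the second inequality in (A.2) over $y\ge x$. If $u<x$, then $a(u)\ge a(x)$, and the claim follows from (A.3) and $\mathbb ER=\mathbb Eg^2$. ∎

The next lemma bounds the excess of the tail of $R$ over the scalar tail. The bound vanishes linearly as $\kappa\to1$.

**Lemma A.2 (Excess tail).** For every $x>0$,

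$$\mathbb P(R>x)\le\bar F_1(x)+2.2\,\epsilon\,e^{0.62\epsilon}\,\frac{e^{-0.6x}}x.$$

*Proof.* We first show that

$$\bar F_3(x)\le1.31e^{-0.4x}.\tag{A.4}$$

The function $\log\bar F_3(x)+0.4x$ is concave because $f_3$ is log-concave. We have $f_3(3.3)=0.1391\ldots$ and $\bar F_3(3.3)=0.3476\ldots$. So at $x=3.3$ the function is below $\log1.302$ and its slope lies in $[-0.001,0]$. Its tangent line there stays below $\log1.31$ on $[0,\infty)$, which proves (A.4).

We may assume $u<x$. By (A.1),

$$\mathbb E(R-x)_+\ge\mathbb E\big[\{(1-\epsilon)g^2-x\}\mathbf 1\{g^2>x\}\big]=\mathbb E(g^2-x)_+-\epsilon\bar F_3(x).$$

Combining this with (A.3) and $\mathbb ER=\mathbb Eg^2$ yields $x\{a(u)-a(x)\}\le\epsilon\bar F_3(x)$. Jensen's inequality for the density $\frac32\sqrt\theta$ on $[0,1]$, whose mean is $3/5$, gives

$$-a'(t)=f_1(t)\int_0^1\sqrt\theta\,e^{(1-\theta)t/2}d\theta\ge\tfrac23e^{t/5}f_1(t).$$

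Together with (A.4), this shows that

$$\int_u^xe^{t/5}f_1(t)\,dt\le1.965\,\epsilon\,e^{-0.4x}/x.\tag{A.5}$$

The integrand $e^{-0.3t}/\sqrt{2\pi t}$ is decreasing. Therefore

$$(x-u)^2\le x(x-u)\le1.965\,\epsilon\sqrt{2\pi x}\,e^{-0.1x}\le1.965\sqrt{10\pi/e}\;\epsilon\le6.7\epsilon.$$

By the arithmetic–geometric mean inequality, $(x-u)/5\le\sqrt{0.268\epsilon}\le0.62\epsilon+0.11$. Using (A.5) again,

$$\bar F_1(u)-\bar F_1(x)\le e^{-u/5}\int_u^xe^{t/5}f_1(t)\,dt\le1.965\,e^{0.11}\,\epsilon\,e^{0.62\epsilon}\,\frac{e^{-0.6x}}x.$$

Finally, $1.965e^{0.11}<2.2$. ∎

### A.2 Scalar integrals

Both terms in Lemma A.2 are positive mixtures of exponentials. With $s_0=\sqrt{1.2}$,

$$\bar F_1(x)=\frac2\pi\int_1^\infty\frac{e^{-s^2x/2}\,ds}{s\sqrt{s^2-1}},\qquad\frac{e^{-0.6x}}x=\int_{s_0}^\infty se^{-s^2x/2}\,ds.\tag{A.6}$$

The first identity is the polar-coordinate formula of Craig (1991). Since $W_1(1)$ and $B_1$ are independent, it gives

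$$p(c)=\frac2\pi\int_1^\infty\frac{L(cs^2)\,ds}{s\sqrt{s^2-1}}.$$

Define also

$$I(c)=\int_{s_0}^\infty sL(cs^2)\,ds,\qquad\ell=-\log L,\qquad j(y)=\ell(y)-y\ell'(y).$$

By (4), $\ell'$ is decreasing and convex. Hence $j$ is nonnegative and increasing.

**Lemma A.3.** Let $z=\sqrt c$.

(a) For $z\ge8$, we have $p(c)\le1.596e^{-z/2}$, $I(c)\le1.082e^{-z/2}$ and $j(c)\ge0.863$.

(b) For $z\ge10$, we have $p(c)\ge1.488e^{-z/2}$, $I(c)\le0.827e^{-z/2}$ and $j(c)\ge1.25$. In particular $p(100)>0.01$.

*Proof.* For $z\ge8$ and $s\ge1$, the ratio of $L(z^2s^2)$ to $\sqrt{2zs}\,e^{-zs/2}$ lies in $[1,1+10^{-6}]$. In $p(c)$, put $s=1+t$ and use $2t\le s(s^2-1)\le2te^{3t/2}$. This gives

$$\sqrt{\frac{8z}{\pi(z+3/2)}}\le e^{z/2}p(c)\le(1+10^{-6})\sqrt{8/\pi}.$$

The left side increases in $z$ and exceeds $1.488$ at $z=10$. The right side is below $1.596$.

In $I(c)$, put $s=s_0(1+t)$ and use $(1+t)^{3/2}\le1+\frac32t+\frac38t^2$. This gives

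$$e^{z/2}I(c)\le(1+10^{-6})\sqrt{\frac8z}\;s_0^{3/2}\,e^{-(s_0-1)z/2}\Big(1+\frac3{zs_0}+\frac3{z^2s_0^2}\Big).$$

The right side decreases in $z$. It equals $1.081\ldots$ at $z=8$ and $0.826\ldots$ at $z=10$.

Finally, $j(z^2)=\frac12\log(\sinh z/z)-\frac14(z\coth z-1)$. This equals $0.8637\ldots$ at $z=8$ and $1.2521\ldots$ at $z=10$. ∎

### A.3 Averaging remainder

Here $C$ depends only on the fixed constants of Section 3.1. The decomposition is the usual one for averaging (Polyak and Juditsky, 1992; Chang et al., 2026). We check that its constants are free of the dimension. Write $\xi_k=G(x_\star,Z_k)$ and $\zeta_j=-AH^{-1}\xi_{b+j}$.

**Lemma A.4.** Under Assumptions 3.1–3.5, the remainders $\mathcal E_l=S_l-lh(x_\star)-\sum_{j\le l}\zeta_j$ satisfy

$$|\mathcal E_N|+\Big(\frac1K\sum_{i=1}^K|\mathcal E_{l_i}|^2\Big)^{1/2}=o_p(\sqrt{Nm}).$$

*Proof.* Let $\Omega_k=\{x_i\in U\text{ for }\lfloor b/2\rfloor\le i\le k\}$, and write $\Delta_k=\Delta(x_k)$, $J_k=J_{x_k}$ and $G_{k+1}=G(x_k,Z_{k+1})$. On $\Omega_k$, Assumption 3.3 bounds the conditional second moment of $G_{k+1}$ by $Cv$. On $\Omega_{k+1}$,

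$$\Delta_{k+1}=\Delta_k-\eta_{k+1}J_kG_{k+1}+q_{k+1},\qquad\|q_{k+1}\|\le\Lambda\eta_{k+1}^2\|G_{k+1}\|^2.$$

Since $\|\Delta_{k+1}\|\le r_0$ there,

$$\|\Delta_{k+1}\|^2\mathbf 1_{\Omega_{k+1}}\le\big\{\|\Delta_k-\eta_{k+1}J_kG_{k+1}\|^2+2r_0\Lambda\eta_{k+1}^2\|G_{k+1}\|^2\big\}\mathbf 1_{\Omega_k}.$$

The Gauss lemma and Assumption 3.2 give $\langle\Delta_k,J_k\operatorname{grad}F(x_k)\rangle\ge\frac\mu2\|\Delta_k\|^2$. Hence $\delta_k=\mathbb E\|\Delta_k\|^2\mathbf 1_{\Omega_k}$ satisfies

$$\delta_{k+1}\le(1-\mu\eta_{k+1})\delta_k+Cv\eta_{k+1}^2.$$

Because $\eta_k-\eta_{k+1}=o(\eta_{k+1}^2)$, induction gives, for large $n$,

$$\delta_k\le Cv\eta_k+r_0^2\exp\Big(-\mu\sum_{\lfloor b/2\rfloor<i\le k}\eta_i\Big).$$

For $k\ge b$ the sum is at least $\eta_0k^{1-\beta}/2$. Thus $\delta_k\le Cv\eta_k$ for $b\le k\le n$.

On $\Omega_k$, write $J_kG_{k+1}=H\Delta_k+\xi_{k+1}+a_k+e_{k+1}$, where $a_k=J_k\operatorname{grad}F(x_k)-H\Delta_k$. Then $\|a_k\|\le C\|\Delta_k\|^2$. Also $e_{k+1}\mathbf 1_{\Omega_k}$ is a martingale difference with conditional second moment at most $Cv\|\Delta_k\|^{2\nu}$. Solve the recursion for $H\Delta_k$, sum over $k$, and use Assumption 3.4. On $\Omega_n$ this gives

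$$|\mathcal E_l|\le C\Big\|\sum_{k=b}^{b+l-1}\frac{\Delta_k-\Delta_{k+1}}{\eta_{k+1}}\Big\|+C\Big\|\sum_{k=b}^{b+l-1}e_{k+1}\Big\|+C\sum_{k=b}^{n-1}\big(\|\Delta_k\|^2+\eta_{k+1}\|G_{k+1}\|^2\big).$$

We bound the three terms on $\Omega_n$, uniformly in $l$. By summation by parts and Minkowski's inequality, the first has $L^2$ norm at most $C\sqrt v\,(n^{\beta/2}+\sum_{k\le n}k^{\beta/2-1})\le C\sqrt v\,n^{\beta/2}$. The second has second moment at most $Cv\sum_k(v\eta_k)^\nu\le Cvn(vn^{-\beta})^\nu$. The third does not depend on $l$ and has mean at most $Cvn^{1-\beta}$. Assumption 3.5, Markov's inequality and $\mathbb P(\Omega_n)\to1$ complete the proof. ∎

## B Proofs

### B.1 Reduction to finite dimension

A centered Gaussian vector in a separable Banach space has an expansion $X=\sum_ig_iy_i$ converging in $L^2$, with $y_i\in E$ and independent standard normal $g_i$. Replacing the $g_i$ by independent scalar Brownian motions represents $W$. Truncate after $d$ terms. Then

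$$\mathbb E\int_0^1|B-B^{(d)}|^2=\tfrac16\mathbb E|X-X^{(d)}|^2\to0,$$

and $m$ and $\sigma$ converge. Also $\int|B|^2>0$ almost surely, so $\mathcal T_{X^{(d)}}\to\mathcal T_X$ in probability. The bounds proved below pass to the limit by bounded convergence, the portmanteau theorem and Fatou's lemma.

After scaling, we may therefore assume that $W$ is standard Brownian motion in $\mathbb R^d$ and that $|\cdot|$ is a seminorm as in Section A.1. Thus $\sigma=1$ and $m=\kappa$.

### B.2 Proof of Theorem 3.6

Put $z=\sqrt\lambda$ and $\mathcal V=\frac\lambda2\int_0^1|B(r)|^2dr$. Represent the bridge through a standard Brownian motion $w$, with filtration $(\mathcal F_s)$, as

$$B(r)=\int_0^rk(r,s)\,dw_s,\qquad k(r,s)=\frac{1-r}{1-s}.$$

*Entropy representation.* Define $d\mathbb P^*=e^{-\mathcal V}d\mathbb P/\mathbb Ee^{-\mathcal V}$. The density is positive and bounded. Föllmer's representation (Föllmer, 1985; Lehec, 2013) provides an adapted process $u$ such that $\tilde w=w-\int_0^\cdot u_s\,ds$ is an $(\mathcal F_s)$-Brownian motion under $\mathbb P^*$, and such that the relative entropy of $\mathbb P^*$ equals $\frac12\mathbb E^*\int_0^1\|u_s\|^2ds$. Hence

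$$-\log\mathbb Ee^{-\mathcal V}=\mathbb E^*\Big[\mathcal V+\frac12\int_0^1\|u_s\|^2ds\Big].\tag{B.1}$$

Moreover, $B(r)=B^0(r)+\int_0^rk(r,s)u_s\,ds$, where $B^0(r)=\int_0^rk(r,s)\,d\tilde w_s$.

*Dual process.* Define

$$Y_r=\int_0^r\tilde k(r,s)\,d\tilde w_s,\qquad\tilde k(r,s)=\frac{\sinh z(1-r)}{\sinh z(1-s)},\qquad\omega_r=\int_0^r\tilde k(r,s)^2ds.$$

Under $\mathbb P^*$, $Y_r\sim\mathcal N(0,\omega_r\mathrm I)$. Let $\Xi$ be the gradient of $y\mapsto|y|^2/2$, which exists almost everywhere. It is odd, and it satisfies $\langle\Xi(y),y\rangle=|y|^2$ and $\|\Xi(y)\|\le|y|$. By convexity,

$$\tfrac12|B(r)|^2\ge\langle\Xi(Y_r),B(r)\rangle-\tfrac12|Y_r|^2.\tag{B.2}$$

For $0<s<r<1$, we claim that

$$\mathbb E^*|Y_r|^2=\kappa\omega_r,\qquad\mathbb E^*\langle\Xi(Y_r),B^0(r)\rangle=\kappa\int_0^rk(r,t)\tilde k(r,t)\,dt,\tag{B.3}$$

$$\mathbb E^*\big\|\mathbb E^*\{\Xi(Y_r)\mid\mathcal F_s\}\big\|^2\le\kappa\,\tilde k(r,s)^2\omega_s.\tag{B.4}$$

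The first identity is scaling. The second follows from the Gaussian regression $\mathbb E^*\{B^0(r)\mid Y_r\}=\omega_r^{-1}(\int_0^rk\tilde k\,dt)\,Y_r$.

For (B.4), note that $Y_r-\tilde k(r,s)Y_s$ is isotropic Gaussian and independent of $\mathcal F_s$. Conditioning therefore multiplies the squared norm of the degree-$i$ Hermite component of $\Xi(Y_r)$ by $\{\tilde k(r,s)^2\omega_s/\omega_r\}^i$. The degree-zero component vanishes because $\Xi$ is odd. Since $\mathbb E^*\|\Xi(Y_r)\|^2\le\kappa\omega_r$, (B.4) follows.

*Elimination of the drift.* Put

$$q_s=\lambda\int_s^1k(r,s)\,\mathbb E^*\{\Xi(Y_r)\mid\mathcal F_s\}\,dr,$$

$$\vartheta_s=\lambda\int_s^1k(r,s)\tilde k(r,s)\,dr=z\coth z(1-s)-\frac1{1-s}.$$

Both kernels are nonnegative, so Minkowski's inequality and (B.4) give $\mathbb E^*\|q_s\|^2\le\kappa\vartheta_s^2\omega_s$. Insert (B.2) and (B.3) into (B.1), and use Fubini's theorem and the adaptedness of $u$. We obtain

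$$\begin{aligned}-\log\mathbb Ee^{-\mathcal V}&\ge\kappa\int_0^1\Big(\vartheta_s-\frac\lambda2\omega_s\Big)ds+\mathbb E^*\int_0^1\Big(\langle u_s,q_s\rangle+\frac12\|u_s\|^2\Big)ds\\&\ge\kappa\int_0^1\Big\{\vartheta_s-\frac12(\lambda+\vartheta_s^2)\omega_s\Big\}ds.\end{aligned}$$

*Evaluation.* With $\gamma_s=z\coth z(1-s)$, we have $\omega'=1-2\gamma\omega$ and $\vartheta'=\gamma^2-\lambda-(1-s)^{-2}$. It follows that

$$(\vartheta\omega)'=\vartheta-(\lambda+\vartheta^2)\omega.$$

The product $\vartheta\omega$ vanishes at both endpoints, so $\int(\lambda+\vartheta^2)\omega=\int\vartheta$. Therefore

$$-\log\mathbb Ee^{-\mathcal V}\ge\frac\kappa2\int_0^1\vartheta_s\,ds=\frac\kappa2\log\frac{\sinh z}z=\kappa\,\ell(\lambda).\qquad∎$$

### B.3 Proof of Theorem 3.7

Write $\mathcal T_X=R/Q$, where $R=|W(1)|^2/\kappa$ and $Q=\kappa^{-1}\int_0^1|B|^2$ are independent. Convexity of $\ell'$ gives

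$$\kappa\,\ell(y/\kappa)=\int_0^y\ell'\{(1-\epsilon)t\}\,dt\ge\int_0^y\{\ell'(t)-\epsilon t\ell''(t)\}\,dt=\ell(y)+\epsilon j(y).$$

By Theorem 3.6,

$$\mathbb Ee^{-yQ/2}\le L(y)\,e^{-\epsilon j(y)}.\tag{B.5}$$

Apply this with $y=cs^2\ge c$ in the two mixtures (A.6). Since $j$ is increasing,

$$\mathbb E\bar F_1(cQ)\le e^{-\epsilon j(c)}p(c),\qquad\mathbb E\frac{e^{-0.6cQ}}{cQ}\le e^{-\epsilon j(c)}I(c).\tag{B.6}$$

Conditioning on $Q$ and using Lemma A.2 now gives

$$\mathbb P(\mathcal T_X>c)\le e^{-\epsilon j(c)}\big\{p(c)+2.2\,\epsilon\,e^{0.62\epsilon}I(c)\big\}.\tag{B.7}$$

(a) Let $c\ge100$. Since $2.2\times0.827<1.25\times1.488$, Lemma A.3(b) gives $2.2I(c)\le1.25p(c)$. It also gives $j(c)\ge1.25$. With $t=1.25\epsilon$, (B.7) implies

$$\mathbb P(\mathcal T_X>c)\le p(c)\,e^{-t}(1+te^{t/2})\le p(c).$$

The last step is the inequality $t\le2\sinh(t/2)$. For $\alpha\le0.01$ we have $c_\alpha>100$, and $E=\mathbb R$ attains equality.

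(b) By (B.7) and Lemma A.3(a),

$$\mathbb P(\mathcal T_X>64)\le e^{-4}\big(1.596\,e^{-0.863\epsilon}+2.381\,\epsilon\,e^{-0.243\epsilon}\big).$$

The right side increases on $[0,1]$, because $2.381(1-0.243)>1.596\times0.863$. At $\epsilon=1$ it is below $0.0466$.

(c) Apply Lemma A.1 conditionally on $Q$, and then the first bound in (B.6):

$$\mathbb E(R/Q-t)_+\le\mathbb E(g^2/Q-t)_+=\int_t^\infty\mathbb E\bar F_1(cQ)\,dc\le\int_t^\infty p(c)\,dc.$$

Here $g$ is independent of $Q$, and the last integral equals $\mathbb E(\mathcal T_1-t)_+$. ∎

### B.4 Proof of Corollary 3.8

For $K=N$,

$$\widehat V_n=\int_0^1\big|\mathbb D_N(r)-N^{-1}\lfloor Nr\rfloor\mathbb D_N(1)\big|^2dr.$$

By the continuous mapping and portmanteau theorems, the upper limit of the noncoverage probability is at most $\mathbb P(\mathcal T_X\ge c)$. This is at most $\alpha$ by Theorem 3.7, because $p$ is continuous, $c_\alpha>100$ for $\alpha\le0.01$, and $65>64$. ∎

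### B.5 Proof of Theorem 3.9

We use Lindeberg replacement with a smoothed norm. Chernozhukov et al. (2013) use the same smoothing for maxima. Divide $\zeta_j$ and $X$ by $\sqrt m$, and put

$$Y_0=N^{-1/2}\sum_{j\le N}\zeta_j,\qquad Y_i=N^{-1/2}\sum_{j\le N}\big(\mathbf 1\{j\le l_i\}-l_i/N\big)\zeta_j,$$

$$\Psi=|Y_0|-\Big(\frac cK\sum_{i=1}^K|Y_i|^2\Big)^{1/2}.$$

Fix $\tau\in(0,1)$. By Lemma A.4, the noncoverage probability is at most $\mathbb P(\Psi\ge-\tau)+o(1)$. Below, $C$ depends only on $c$, and $C_\tau$ does not depend on $n$.

*Smoothing.* Let $\phi$ be the $\tau$-approximation of the norm in Assumption 3.4. Let $\chi$ be smooth and compactly supported, with $0\le\chi(t)\le t^2$ everywhere and $\chi(t)=t^2$ on $[-M,M]$. Define

$$\widetilde\Psi=\phi(Y_0)-\Big(\tau^2+\frac cK\sum_{i=1}^K\chi\{\phi(Y_i)\}\Big)^{1/2}.$$

We always have $\widetilde\Psi\ge\Psi-C\tau$.

Use a superscript $G$ when the $\zeta_j$ are replaced by independent copies of $X$. Then $(Y_0^G,\dots,Y_K^G)$ has the law of $(W(1),B(l_1/N),\dots,B(l_K/N))$. By Lemma A.1, the variables $|Y_i^G|^2$ are uniformly integrable over all $i$ and $n$. We may therefore choose $M=M(\tau)$ such that $\widetilde\Psi^G\le\Psi^G+C\tau$ with probability at least $1-\tau$.

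*Replacement.* Let $f$ be a smooth step function with transition width $\tau$. Each $Y_i$ depends on $\zeta_j$ through a coefficient of modulus at most $N^{-1/2}$. Hence the second and third derivatives of $f(\widetilde\Psi)$ in $\zeta_j$ are bounded by $C_\tau\rho/N$ and $C_\tau\rho^2/N^{3/2}$. Replace the $\zeta_j$ one at a time and expand to second order. The first two moments match, so

$$\big|\mathbb Ef(\widetilde\Psi)-\mathbb Ef(\widetilde\Psi^G)\big|\le C_\tau\Big(\rho\,\mathbb E\big[|\zeta_1|^2\min\{1,\rho|\zeta_1|/\sqrt N\}\big]+\frac{\rho^2\,\mathbb E|X|^3}{\sqrt N}\Big).$$

This tends to zero by Assumption 3.5, since Lemma A.1 bounds $\mathbb E|X|^3$.

*Gaussian bound.* We have $\mathbb E|B(r)-B(r')|^2\le|r-r'|$. Replacing the grid average in $\Psi^G$ by $Q=\int_0^1|B|^2$ therefore changes it by $O_p(K^{-1/2})$. So the noncoverage probability is at most

$$\mathbb P\{|W(1)|+C\tau>\sqrt{cQ}\}+\tau+o(1)\le\mathbb P\{\sqrt{\mathcal T_X}>\sqrt c-C\sqrt\tau\}+\mathbb P(Q<\tau)+\tau+o(1).$$

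By (B.5), $\mathbb P(Q<\tau)\le e^{1/2}L(1/\tau)$, uniformly in $n$. Apply Theorem 3.7(a) or (b) to the first term, let $n\to\infty$, and then let $\tau\to0$. This proves the coverage statement.

*Radius.* The same replacement applied to $\phi(Y_0)$ shows that $|Y_0|=O_p(1)$. For partial sums $\Sigma_l$ of i.i.d. vectors in any normed space, Montgomery-Smith (1993) proved

$$\mathbb P\Big(\max_{l\le N}|\Sigma_l|>t\Big)\le9\,\mathbb P(|\Sigma_N|>t/30).$$

Hence $\max_i|Y_i|=O_p(1)$. Undoing the scaling and using Lemma A.4 gives $\widehat V_n=O_p(m)$. ∎

## References

Abadir, K. M. and Paruolo, P. (1997). Two mixed normal densities from cointegration analysis. *Econometrica*, 65, 671–680.

Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Annals of Mathematical Statistics*, 23, 193–212.

Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Annals of Statistics*, 38, 51–82.

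Blanchet, J., Glynn, P. and Yang, W. (2026). Statistical inference for stochastic gradient descent: beyond finite variance. arXiv:2605.26000.

Bonnabel, S. (2013). Stochastic gradient descent on Riemannian manifolds. *IEEE Transactions on Automatic Control*, 58, 2217–2229.

Boué, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Annals of Probability*, 26, 1641–1659.

Cameron, R. H. and Martin, W. T. (1944). The Wiener measure of Hilbert neighborhoods in the space of real continuous functions. *Journal of Mathematics and Physics*, 23, 195–209.

Chang, X., Hu, Q. and Liu, Y. (2026). Self-normalized inference from Riemannian stochastic gradient paths. arXiv:2611.01035.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41, 2786–2819.

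Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proceedings of IEEE MILCOM*, 571–575.

Dette, H., Kokot, K. and Volgushev, S. (2020). Testing relevant hypotheses in functional time series via self-normalization. *Journal of the Royal Statistical Society, Series B*, 82, 629–660. Remark numbering follows arXiv:1809.06092.

Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. *Journal of Machine Learning Research*, 19(78), 1–21.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. *Lecture Notes in Control and Information Sciences*, 69, 156–163.

Geisser, S. and Greenhouse, S. W. (1958). An extension of Box's results on the use of the F distribution in multivariate analysis. *Annals of Mathematical Statistics*, 29, 885–891.

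Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000). Simple robust testing of regression hypotheses. *Econometrica*, 68, 695–714.

Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Annals of Probability*, 27, 1922–1938.

Latała, R. and Oleszkiewicz, K. (2005). Small ball probability estimates in terms of width. *Studia Mathematica*, 169, 305–314.

Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2022). Fast and robust online inference with stochastic gradient descent via random scaling. *Proceedings of the AAAI Conference on Artificial Intelligence*, 36, 7381–7389.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49, 885–899.

Montgomery-Smith, S. J. (1993). Comparison of sums of independent identically distributed random vectors. *Probability and Mathematical Statistics*, 14, 281–285.

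Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 838–855.

Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. *Journal of the Royal Statistical Society, Series B*, 72, 343–366.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields*, 126, 184–202.

Tripuraneni, N., Flammarion, N., Bach, F. and Jordan, M. I. (2018). Averaging stochastic gradient descent on Riemannian manifolds. *Proceedings of the 31st Conference on Learning Theory*, PMLR 75, 650–687.
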